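\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Chk}{\mathit{Chk}}
\newcommand{\chk}{\mathit{chk}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Prv}{\mathit{Pr}}
\newcommand{\Valid}{\mathit{Valid}}
\newcommand{\Diag}{\mathit{Diag}}
\newcommand{\num}{\mathit{num}}
\newcommand{\jdg}{\mathit{jdg}}
\newcommand{\nat}{\,\mathsf N}
\newcommand{\suc}{\mathbf S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\quo}[1]{\ulcorner #1\urcorner}
\newcommand{\inst}[1]{\langle #1\rangle}
\newcommand{\val}[1]{\underline{#1}}
\newcommand{\yields}{\rightsquigarrow}
\newcommand{\cons}{\mathbin{::}}

\title{G\"odel's Second Theorem in Grounded Arithmetic,\\
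by Evaluation in Place}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ford proved that Reflective Grounded Arithmetic (RGA), an arithmetic
with truth-value gaps, does not derive its consistency sentence $\Con$,
and that RGA derives the entailment $\Con\vdash\neg\Prv(\quo{\Con})$ and
the sentence $\forall q.\,(\Chk(q,\quo{\Con})\to\neg\Con)$.
This paper gives a short proof of these results, including the
primitive-recursive map from proofs of $\Con$ to proofs of $0=1$.
A proof of the G\"odel sentence is extended step by step, running the
checker inside its conclusion, until that conclusion reads $0=1$.
The argument needs neither the second nor the third derivability
condition, and never joins two proofs of unknown length.
It applies unchanged to every consistent extension of RGA, in the same
language, by finitely many rules with primitive-recursive detectors.
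Inductive Grounded Arithmetic (IGA) is one such extension.
The last step of the argument also gives Ford's theorem for abstract
G\"odel extensions.
The proof works from the defining equations of the checker, which are
written out here, and is not mechanized.
The consistency of the individual systems is quoted from earlier work.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most of the labor in a proof of G\"odel's second incompleteness theorem
goes into one internal fact: a proof of the G\"odel sentence $G$ can be
turned into a proof of $0=1$. The usual construction has two stages. It
first builds a separate proof of $\neg G$, by formalized
$\Sigma_1$-completeness, and then combines the two proofs. This paper
shows that in grounded arithmetic one stage is enough, and that much of
the supporting machinery disappears with the other.

Reflective Grounded Arithmetic~\cite{rga}, or RGA, is an arithmetic over
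the untyped $\lambda$-calculus in which excluded middle can fail. A
hypothesis $a$ may be discharged once $a\lor\neg a$ has been derived.
Ford~\cite{ford} proved the second theorem for RGA, for its extension IGA
by ground induction, and for an abstract class of \emph{G\"odel
extensions}. His proof has the two usual stages, called D3G and EXPL.
The first rests on a builder of value certificates that simulates head
reduction on codes. The second rests on laws for appending accepted
proofs.

The proof below follows a different plan. Let $\chi$ be the verdict of
the checker, $0$ for acceptance and $1$ for rejection. The sentence $G$
gives $\chi(p,\quo G)=1$ for every number $p$. Given a proof $p$ of $G$,
take the instance at $p$ itself. Then keep extending this one proof,
carrying out the computation of $\chi$ on the left side of the equation.
The checker accepts $p$, so the left side ends as $0$, and the proof ends
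with $0=1$.

\paragraph{Takeaways.}
A \emph{table} is RGA's list of rule detectors together with finitely
many further primitive-recursive detectors, which may be arbitrary. Each
table has a checker $\Chk$, a provability formula $\Prv$ and a
consistency sentence $\Con$.
\begin{enumerate}
\item[(a)] \emph{Terms can be evaluated in place}
  (Section~\ref{sec:eval}). Provably and uniformly in the numerical
  parameters, an accepted proof of $A(t)$, with $t$ primitive recursive,
  yields an accepted proof of $A$ at the numeral for the value of $t$.
\item[(b)] \emph{The second theorem holds at every table}
  (Section~\ref{sec:goedel}). For an explicit primitive-recursive $T$,
  RGA derives
  \[
    \forall q.\,\bigl(\Chk(q,\quo{\Con})\to\Chk(T(q),\quo{0=1})\bigr),
  \]
  and hence $\forall q.\,(\Chk(q,\quo{\Con})\to\neg\Con)$ and
  $\Con\vdash\neg\Prv(\quo{\Con})$. Being consistent, RGA does not
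  derive its own consistency sentence.
\item[(c)] \emph{Extensions need no new constructions}
  (Section~\ref{sec:ext}). No consistent extension of RGA by rules that
  a table detects derives the sentence $\Con$ of that table. This covers
  IGA, and also three systems for which \cite{ford} leaves the theorem
  open. The theorem for G\"odel extensions follows from the last step
  of~(b).
\end{enumerate}
Table~\ref{tab:compare} compares the constructions in the two proofs.

\begin{table}[tbp]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.20\linewidth}
  >{\raggedright\arraybackslash}p{0.42\linewidth}
  >{\raggedright\arraybackslash}p{0.31\linewidth}@{}}
\hline
step & Ford's proof & this proof\\
\hline
from a proof of $G$ to a proof of $0=1$ &
value certificates, a seven-stage premise certificate, D3G, then EXPL &
instantiate $G$ and evaluate\\
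rules checked at entries that depend on a variable &
more than ten, including conversion, equality and quantifier rules &
substitution and cut\\
reduction of $\lambda$-terms &
simulated on codes, with environments and a compiled head reducer &
occurs only inside fixed derivations\\
combining proofs &
two arbitrary accepted lists are appended &
each step puts a fixed number of entries on one list\\
an added rule &
the checker laws are redone at a table, and the new detector needs a
shift law &
no internal law about the new detector is needed\\
\hline
\end{tabular}
\caption{The constructions behind the second theorem for RGA and IGA.}
\label{tab:compare}
\end{table}

\paragraph{Kinds of claim, and what is assumed.}
The sign $\vdash$ without a subscript means derivability in RGA.
Reasoning about codes takes place in quantifier-free primitive-recursive
arithmetic, PRA, and Lemma~\ref{lem:pra} carries it into RGA. The paper
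uses the classical fact that PRA proves the laws of pairing and the
recursion equations of functions defined by structural recursion on
codes~\cite{hb,goodstein}. From Ford's work it takes the definitions of
the systems and of the checker. To remove the hypothesis of consistency
for a particular system, it quotes the theorem that the system does not
derive $0=1$. Every law of the checker that is needed is proved below
from Definition~\ref{def:chk}. Nothing here has been checked in Isabelle.

\paragraph{What is new.}
The new element is Lemma~\ref{lem:eval} and its use in
Lemma~\ref{lem:G}. Because evaluation happens inside an arbitrary
surrounding formula, its outcome never has to be combined with another
proof. The use of numerical instances of fixed derivations is
Buchholz's~\cite{buchholz}, and Kurahashi~\cite{kur20} showed that
derivations with one premise suffice for $\Sigma_1$-completeness. The
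diagonal sentence and the decided case split that ends the argument are
as in \cite{ford}. Section~\ref{sec:related} gives further credits.

\paragraph{Outline.}
Section~\ref{sec:bg} lists the rules that are used and embeds PRA in RGA.
Section~\ref{sec:codes} fixes the codes and the checker.
Section~\ref{sec:eval} proves the evaluation lemma,
Section~\ref{sec:goedel} proves the second theorem, and
Section~\ref{sec:ext} treats extensions. Section~\ref{sec:related}
discusses earlier proofs, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:bg}

\subsection{Reflective Grounded Arithmetic}
\label{sec:rga}

The terms of RGA are built from variables by a divergent constant, $0$,
the successor $\suc$, $=$, $\neg$, $\lor$, abstraction, application, a
recursor $\cR$ and a quantifier $\cA$. Formulas are terms, and ``term''
always means a well-formed term. Variables are officially de Bruijn
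indices, but are written here with names. The abbreviations are
\[
  1:=\suc0,\qquad t\nat:=(t=t),\qquad a\to b:=\neg a\lor b,\qquad
  a\land b:=\neg(\neg a\lor\neg b),
\]
\[
  \forall x.\,b:=\cA\,(\lambda x.\,b),\qquad
  \exists x.\,b:=\neg\forall x.\,\neg b.
\]
The formula $t\nat$ is read ``$t$ is natural''. A judgment
$\Gamma\vdash c$ has a finite set $\Gamma$ of hypotheses. The following
primitive rules are used; a context that does not change is omitted.

\begin{description}
\item[Structure.] Hypothesis and weakening. \emph{Cut}: from
  $\Gamma\vdash a$ and $\Gamma,a\vdash c$ infer $\Gamma\vdash c$.
  \emph{Substitution}: from $\Gamma\vdash c$ infer
  $\Gamma[x:=s]\vdash c[x:=s]$, for any term $s$.
\item[Connectives.] Introduction and elimination for $\lor$ and for
  $\neg\neg$. From $\neg a$ and $\neg b$ infer $\neg(a\lor b)$, and
  conversely. From $a$ and $\neg a$ infer anything. From $\neg a$ infer
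  $a=0$.
\item[Equality.] Symmetry. \emph{Replacement}: from $a=b$ and $c[x:=a]$
  infer $c[x:=b]$. From $a\nat$ and $b\nat$ infer $a=b\lor a\ne b$.
\item[Numbers.] $0\nat$. From $a\nat$ infer $\suc a\nat$ and
  $\suc a\ne0$. From $\suc a=\suc b$ infer $a=b$. \emph{Induction}: from
  $\Gamma\vdash c(0)$ and $\Gamma,k\nat,c(k)\vdash c(\suc k)$ and
  $\Gamma\vdash a\nat$ infer $\Gamma\vdash c(a)$, for $k$ not free in
  $\Gamma$.
\item[Conversion.] The head steps $c\rhd c'$ include $\beta$-reduction at
  the head of an application and $\cR\,g\,h\,0\rhd g$. If $c\rhd c'$,
  then each of $c,c'$ may be inferred from the other, $\neg c'$ from
  $\neg c$, and $c=c'$ from $c'\nat$. \emph{Recursor}: if $m$ and
  $h\,m\,(\cR\,g\,h\,m)$ are natural, infer
  $\cR\,g\,h\,(\suc m)=h\,m\,(\cR\,g\,h\,m)$.
\item[Quantifier.] With $x$ fresh: from $\Gamma,x\nat\vdash f\,x$ infer
  $\Gamma\vdash\cA f$. From $\cA f$ and $a\nat$ infer $f\,a$. From
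  $\neg(f\,a)$ and $a\nat$ infer $\neg\cA f$. From
  $\Gamma\vdash\neg\cA f$ and $\Gamma,x\nat,\neg(f\,x)\vdash c$ infer
  $\Gamma\vdash c$.
\end{description}

These rules give modus ponens and the usual rules for $\land$. By
symmetry and replacement, equality is transitive, and both sides of a
derived equation are natural. A formula $a$ is \emph{decided} in a
context that derives $a\lor\neg a$. A case split then discharges the
hypothesis $a$ into an implication. Conversion turns the quantifier rules
into the usual rules for $\forall$ and $\exists$ over naturals. For
$\exists$-introduction one needs $\neg c$ from $\neg c'$ when
$c\rhd c'$. This holds because $\neg c'$ gives $c'=0$, hence $c'\nat$,
hence $c=c'$.

\subsection{PRA inside RGA}
\label{sec:pra}

The terms of PRA are built from variables, $0$, $\suc$ and function
symbols. Each symbol $f$ is introduced by one of two schemes, in which
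$g$ and $h$ are terms in earlier symbols:
\begin{align}
  &f(\vec x)=g(\vec x), \tag{E}\\
  &f(\vec x,0)=g(\vec x),\qquad
   f(\vec x,\suc k)=h(\vec x,k,f(\vec x,k)). \tag{R}
\end{align}
Formulas are Boolean combinations of equations. The axioms are these
defining equations, the tautologies, the equality axioms, $\suc x\ne0$
and $\suc x=\suc y\to x=y$. The rules are modus ponens, substitution and
induction. PRA proves every true closed formula, by computation.

Read $f$ as the closed RGA term $\lambda\vec x.\,g$ in case~(E), and as
$\lambda\vec x\,y.\ \cR\,g\,(\lambda k\,z.\,h(\vec x,k,z))\,y$ in
case~(R). For binary functions this is Ford's compilation of index trees.
Every term and formula of PRA is now a term of RGA.

\begin{lem}
\label{lem:pra}
Let $t$ be a term and $\varphi$ a formula of PRA, with variables among
$\vec x$. Under the hypotheses $\vec x\nat$, RGA derives $t\nat$ and
$\varphi\lor\neg\varphi$. If PRA proves $\varphi$, then
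$\vec x\nat\vdash\varphi$.
\end{lem}

\begin{proof}
First, each symbol $f$ takes naturals to naturals and satisfies its
defining equations on them. Suppose that the earlier symbols do. By
substitution and cut, $g$ and $h$ are then natural at natural arguments.

In case~(E), $f(\vec x)$ reaches the natural term $g(\vec x)$ by head
steps. Conversion, applied backward along these steps, gives
$f(\vec x)=g(\vec x)$. In case~(R), put
$H=\lambda k\,z.\,h(\vec x,k,z)$ and $r(k)=\cR\,g\,H\,k$. Conversion
gives $r(0)=g$. If $k$ and $r(k)$ are natural, then $H\,k\,r(k)$ reaches
the natural term $h(\vec x,k,r(k))$ in two head steps, so the recursor
rule gives $r(\suc k)=h(\vec x,k,r(k))$. By induction, $r(y)$ is natural
for natural $y$. Since $f(\vec x,y)$ reaches $r(y)$ by head steps,
$f(\vec x,y)=r(y)$, and the equations~(R) follow.

So every PRA term is natural, and every equation between such terms is
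decided. After a case split on the equations in $\varphi$, the rules for
$\neg$ and $\lor$ derive $\varphi$ or $\neg\varphi$, as its truth table
dictates. Hence $\varphi$ is decided, and it is derivable if it is a
tautology. The equality and successor axioms follow from the
corresponding rules by discharging decided hypotheses. Modus ponens and
induction are available in RGA. A substitution of $t$ in PRA becomes a
substitution in RGA, followed by a cut against $t\nat$. Typing hypotheses
for variables that no longer occur are removed by substituting~$0$.
\end{proof}

\section{Codes and the checker}
\label{sec:codes}

\subsection{Codes and numerals}
\label{sec:numerals}

The coding is that of \cite{irga,ford} and is built from the Cantor pair.
The empty list is $0$, and $j\cons\ell$ is the successor of the pair of
$j$ and $\ell$. A term is coded as a variable index, or as an operator
with the list of its arguments. A context is coded as a list of its
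members, and a judgment as the pair $\jdg(\gamma,c)$ of its context and
its conclusion. The code of a part is therefore at most the code of the
whole. Being a code, well-formedness, de Bruijn lifting and substitution
are defined in PRA by structural recursion. Write $\quo A$ for the
numeral of the code of $A$.

The function $\num$ computes the code of a numeral: $\num(0)=\quo0$, and
$\num(\suc x)$ is the code with operator $\suc$ and argument $\num(x)$.
For an RGA term $A$, write out the code of $A$ by pairing, and put
$\num(x)$ at each free occurrence of a variable $x$. The resulting PRA
term is denoted by $\inst A$. It has the same free variables as $A$, and
it computes the codes of the numerical instances of $A$. If $A$ is
closed, PRA proves $\inst A=\quo A$.

For a PRA term $t$, let $\inst{A(\val t)}$ be the result of substituting
$t$ for a fresh variable $z$ in the PRA term $\inst{A(z)}$. An underlined
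term thus stands for the numeral of its value. For example, at $x=2$ the
term $\inst{x+x=1}$ computes the code of $2+2=1$, while
$\inst{\val{x+x}=1}$ computes the code of $4=1$. By the equations for
$\num$, PRA proves
\begin{equation}
\label{eq:num}
  \inst{A(\val x)}=\inst{A(x)},\qquad
  \inst{A(\val0)}=\inst{A(0)},\qquad
  \inst{A(\val{\suc x})}=\inst{A(\suc x)}.
\end{equation}

\subsection{The checker at a table}
\label{sec:checker}

A proof is a list of judgments with its conclusion at the head. Each
entry must follow by one rule from entries in its tail.

\begin{defi}
\label{def:chk}
A \emph{detector} is a PRA formula $E(j,\ell)$ in an entry $j$ and a tail
$\ell$. The detector of a rule of RGA with $m$ premises is the bounded
search
\begin{equation}
\label{eq:det}
  \text{there are } j_1,\dots,j_m \text{ in } \ell \text{ with }
  P(j_1,\dots,j_m,j),
\end{equation}
where $P$ tests for an instance of the rule. For cut, $P$ says that
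$j_1=\jdg(\gamma,a)$, $j_2=\jdg(\gamma\cup\{a\},c)$ and
$j=\jdg(\gamma,c)$. For substitution, $P$ says that the terms of $j_1$
are well formed, and that $j$ results from $j_1$ by substituting some
well-formed $s$ for some variable $x$. The search for $x$ and $s$ is
bounded by the codes of the two judgments.

A \emph{table} is a finite list of detectors that includes those of RGA.
Its validity test and its \emph{checker} are given by $\Valid(0)$ and
\begin{align}
  \Valid(j\cons\ell)&\leftrightarrow
    \Valid(\ell)\land(j\text{ codes a judgment})\land
    \textstyle\bigvee_E E(j,\ell), \label{eq:valid}\\
  \Chk(p,c)&\leftrightarrow
    \Valid(p)\land p\ne0\land\mathit{head}(p)=\jdg(\emptyset,c). \notag
\end{align}
The \emph{verdict} $\chi(p,c)$ is the PRA function with value $0$ if
$\Chk(p,c)$ holds and $1$ otherwise.
\end{defi}

This is the checker described in \cite{ford}, written as equations. That
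paper does not print the index tree of each detector, so the clauses for
cut and substitution have been spelled out here from the rules. Nothing
below depends on the layout of the trees, provided that PRA proves the
stated equations. Nor does it matter that Ford writes the predecessor
inside $\Chk$ as a bare recursor term: that term provably equals the
compiled predecessor, so replacement passes between the two spellings.

Fix a table for Sections~\ref{sec:eval} and~\ref{sec:goedel}.

\section{Evaluation in place}
\label{sec:eval}

\subsection{Proof transformers}

\begin{defi}
For PRA terms $a$ and $b$, write $a\yields b$ if there is a PRA term
$\tau$ such that PRA proves
\[
  \Chk(q,a)\to\Chk(\tau,b).
\]
Here $q$ is a variable that occurs in neither $a$ nor $b$. The
\emph{transformer} $\tau$ may contain $q$ and other variables.
\end{defi}

The relation $\yields$ respects provable equality and is preserved by
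substitution of PRA terms for variables. It is reflexive, and it is
transitive because transformers compose. Transformers can also be
iterated.

\begin{lem}
\label{lem:iter}
If $a(k)\yields a(\suc k)$, then $a(0)\yields a(k)$.
\end{lem}

\begin{proof}
Let $\tau(q,k)$ be the given transformer, with its other variables
suppressed. Define $\sigma(q,0)=q$ and
$\sigma(q,\suc k)=\tau(\sigma(q,k),k)$. Then PRA proves
$\Chk(q,a(0))\to\Chk(\sigma(q,k),a(k))$ by induction on $k$.
\end{proof}

\subsection{One step}

The next lemma is the only place where the proof looks inside the
checker.

\begin{lem}
\label{lem:step}
If RGA derives $\vec x\nat,A\vdash B$, then $\inst A\yields\inst B$.
\end{lem}

\begin{proof}
Suppose first that there are no typing hypotheses. Fix an RGA proof
$Q_1\cons\dots\cons Q_r\cons0$ whose head $Q_1$ is $A\vdash B$. Let
$x_1,\dots,x_n$ be the variables that occur free in $A$ or $B$. Let $J_i$
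be the PRA term for the code of $A\vdash B$ with
$\num(x_1),\dots,\num(x_i)$ in place of $x_1,\dots,x_i$. Thus $J_0=Q_1$
and $J_n=\jdg(\{\inst A\},\inst B)$. The transformer puts a fixed number
of entries on top of $q$:
\[
  \tau=\jdg(\emptyset,\inst B)\cons J_n\cons\dots\cons J_1
  \cons Q_1\cons\dots\cons Q_r\cons q.
\]
Argue in PRA, and assume $\Chk(q,\inst A)$. By~\eqref{eq:valid} it is
enough to check the new entries.

Induction on $x$ shows that $\num(x)$ codes a well-formed term and is
unchanged by lifting and by substitution. Now unfold the structural
recursions along the fixed terms $A$ and $B$. This shows that the $J_i$
and the top entry code judgments with well-formed terms, and that
substituting $\num(x_i)$ for $x_i$ in $J_{i-1}$ gives $J_i$. The $Q_i$
are fixed judgment codes. It remains to find a detector for each entry.
\begin{itemize}
\item In the fixed proof, $Q_i$ follows by a rule of RGA from some of
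  $Q_{i+1},\dots,Q_r$. These are still in its tail, and the relevant
  instance of $P$ in~\eqref{eq:det} is a true closed formula.
\item For $i\ge1$, the entry $J_i$ follows from $J_{i-1}$ by
  substitution. The search bounds are met, because $x_i$ occurs in
  $J_{i-1}$ and $\num(x_i)$ occurs in $J_i$.
\item The top entry follows by cut from $J_n$ and the head of $q$, which
  is $\jdg(\emptyset,\inst A)$.
\end{itemize}
Hence $\Chk(\tau,\inst B)$.

For the general case, let $y$ be fresh and put $a(y)=\inst{A\land y\nat}$.
RGA derives
\[
  A\vdash A\land0\nat
  \qquad\text{and}\qquad
  A\land y\nat\vdash A\land\suc y\nat.
\]
By the first case and~\eqref{eq:num}, $\inst A\yields a(0)$ and
$a(y)\yields a(\suc y)$. Lemma~\ref{lem:iter} gives
$\inst A\yields a(y)$. Substituting any variable $x$ for $y$ gives
$\inst A\yields\inst{A\land x\nat}$. Conjoin the typing hypotheses to $A$
one at a time in this way. The resulting conjunction entails $B$ by
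itself, so the first case applies.
\end{proof}

\subsection{The evaluation lemma}

\begin{lem}
\label{lem:eval}
For every PRA term $t$ and every RGA term $A(z)$, possibly with other
free variables,
\[
  \inst{A(t)}\yields\inst{A(\val t)}.
\]
\end{lem}

\begin{proof}
Call $t$ \emph{evaluable} if this holds for all $A$. By~\eqref{eq:num},
the terms $x$, $0$ and $\suc x$ are evaluable. If $t(y)$ and $u$ are
evaluable, then so is $t(u)$. Indeed, after renaming $y$ to be fresh,
\[
  \inst{A(t(u))}\yields\inst{A(t(\val u))}\yields\inst{A(\val{t(u)})}.
\]
The first arrow evaluates $u$ inside $A(t(y))$. The second is the arrow
for $t(y)$, with $u$ substituted for $y$. So it is enough to treat a
symbol $f$ applied to variables, assuming that all terms in earlier
symbols are evaluable.

In case~(E), Lemma~\ref{lem:pra} and replacement give
$\vec x\nat,A(f(\vec x))\vdash A(g)$. Lemma~\ref{lem:step} and evaluation
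of $g$ give
\[
  \inst{A(f(\vec x))}\yields\inst{A(g)}\yields\inst{A(\val g)}
  =\inst{A(\val{f(\vec x)})}.
\]

In case~(R), suppress the parameters $\vec x$. Put $C=A(f(y))$, and let
$k$ and $z$ be fresh. The plan is to carry $C$ along while computing
$f(0),f(1),\dots,f(y)$ in a second conjunct. Accordingly, put
\[
  a(k)=\inst{\,C\land f(k)=\val{f(k)}\,}.
\]
By Lemma~\ref{lem:pra} and replacement, RGA derives the following under
typing hypotheses for the variables:
\begin{align}
  C&\vdash C\land f(0)=g, \label{eq:start}\\
  C\land f(k)=z&\vdash C\land f(\suc k)=h(k,z), \label{eq:loop}\\
  C\land f(y)=z&\vdash A(z). \label{eq:finish}
\end{align}
Apply Lemma~\ref{lem:step} to each, and use~\eqref{eq:num} and the
equations~(R) to identify codes. From~\eqref{eq:start} and evaluation
of~$g$,
\[
  \inst C\yields\inst{\,C\land f(0)=\val g\,}=a(0).
\]
From~\eqref{eq:loop} and evaluation of $h$,
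\[
  \inst{\,C\land f(k)=z\,}\yields
  \inst{\,C\land f(\suc k)=\val{h(k,z)}\,}.
\]
Substituting $f(k)$ for $z$ turns this into $a(k)\yields a(\suc k)$, so
Lemma~\ref{lem:iter} gives $a(0)\yields a(y)$. Finally, substituting
$f(y)$ for $z$ in the arrow from~\eqref{eq:finish} gives
$a(y)\yields\inst{A(\val{f(y)})}$. Compose the three arrows.
\end{proof}

\section{G\"odel's second theorem for RGA}
\label{sec:goedel}

\subsection{The sentences}
\label{sec:sentences}

The provability formula and the consistency sentence of the table are
\[
  \Prv(c):=\exists p.\,\Chk(p,c),\qquad
  \Con:=\forall p.\,\neg\Chk(p,\quo{0=1}).
\]
Note that $\neg\Con$ is the very term $\Prv(\quo{0=1})$. Let
$\Diag(u,v)$ be the PRA function that substitutes $\num(v)$ for the
variable $x$ in the term with code $u$. Put
\[
  D:=\forall p.\,\neg\Chk(p,\Diag(x,x)),\qquad
  s:=\Diag(\quo D,\quo D),\qquad
  G:=\forall p.\,\neg\Chk(p,s).
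\]
Then $G$ is $D[x:=\quo D]$. So $s=\quo G$ is a true closed equation, and
both PRA and RGA derive it.

\subsection{From a proof of $G$ to a proof of $0=1$}

\begin{lem}
\label{lem:G}
$\quo G\yields\quo{0=1}$.
\end{lem}

\begin{proof}
By $\forall$-elimination and Lemma~\ref{lem:pra}, RGA derives
$p\nat,G\vdash\chi(p,s)=1$. Lemmas~\ref{lem:step} and~\ref{lem:eval} give
\[
  \quo G\yields\inst{\,\chi(p,s)=1\,}\yields\inst{\,\val{\chi(p,s)}=1\,}.
\]
Let $\tau(q,p)$ be the composite transformer. Argue in PRA. If
$\Chk(p,\quo G)$, then $\chi(p,s)=0$, so the last code in the display is
$\quo{0=1}$. Hence $\Chk(p,\quo G)\to\Chk(\tau(p,p),\quo{0=1})$.
\end{proof}

\subsection{The theorem}

An \emph{extension} of RGA is a relation $\vdash_X$ between contexts and
terms of RGA that is closed under the rules of RGA. It contains $\vdash$.
It is \emph{consistent} if $\nvdash_X0=1$. It satisfies \emph{D1} for the
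checker if $\vdash_XA$ implies $\vdash_X\Chk(n,\quo A)$ for some
numeral~$n$.

\begin{thm}
\label{thm:main}
For the checker at any table, the following hold.
\begin{enumerate}
\item There is a PRA function $T$ with
  $\vdash\forall q.\,(\Chk(q,\quo{\Con})\to\Chk(T(q),\quo{0=1}))$.
\item $\vdash\forall q.\,(\Chk(q,\quo{\Con})\to\neg\Con)$.
\item $\Con\vdash G$, and $\Prv(\quo{\Con})\vdash\neg\Con$, and
  $\Con\vdash\neg\Prv(\quo{\Con})$.
\item A consistent extension that satisfies D1 derives neither $G$ nor
  $\Con$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:pra}, the checker is decided on naturals, and every
transformer works inside RGA, taking naturals to naturals. Surplus
variables in a transformer may be set to $0$.

Argue in RGA under $\Con$ and $p\nat$, and split on $\Chk(p,s)$. If it
holds, then $\Chk(p,\quo G)$. Lemma~\ref{lem:G} then supplies a natural
that is accepted for $\quo{0=1}$, which contradicts an instance of
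$\Con$. Both cases therefore give $\neg\Chk(p,s)$. Hence $\Con\vdash G$.

Apply Lemma~\ref{lem:step} to this entailment, and then
Lemma~\ref{lem:G} once more:
\[
  \quo{\Con}\yields\quo G\yields\quo{0=1}.
\]
Let $T(q)$ be the composite transformer. Under $q\nat$ and
$\Chk(q,\quo{\Con})$, RGA derives $T(q)\nat$ and $\Chk(T(q),\quo{0=1})$.
By $\exists$-introduction,
\begin{equation}
\label{eq:key}
  q\nat,\ \Chk(q,\quo{\Con})\vdash\neg\Con.
\end{equation}
Discharging the decided hypothesis and generalizing over $q$ gives
parts~1 and~2. By $\exists$-elimination, \eqref{eq:key} gives
$\Prv(\quo{\Con})\vdash\neg\Con$. Under $\Con$ and $q\nat$, a case split
and~\eqref{eq:key} give $\neg\Chk(q,\quo{\Con})$. Generalization and
double negation then give $\Con\vdash\neg\Prv(\quo{\Con})$. This proves
part~3.

For part~4, suppose that $\vdash_XG$. By D1 and $s=\quo G$, there is a
numeral $n$ with $\vdash_X\Chk(n,s)$. The instance of $G$ at $n$ is the
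negation of this formula, so $\vdash_X0=1$, contrary to consistency.
Thus $\nvdash_XG$. Since $\Con\vdash G$, also $\nvdash_X\Con$.
\end{proof}

\begin{cor}
\label{cor:rga}
RGA does not derive the consistency sentence of its own checker.
\end{cor}

\begin{proof}
If $n$ codes an RGA proof of $A$, then $\Chk(n,\quo A)$ is a true closed
formula of PRA, and Lemma~\ref{lem:pra} gives D1. RGA does not derive
$0=1$~\cite{rga}. Apply Theorem~\ref{thm:main}(4).
\end{proof}

\section{The second theorem for extensions}
\label{sec:ext}

\subsection{IGA and other rule extensions}

In Lemma~\ref{lem:step}, the entries of the given proof keep their tails,
and every new entry is justified by a rule of RGA. This is why
Theorem~\ref{thm:main} asks nothing of the added detectors.

\begin{cor}
\label{cor:rules}
Let $X$ be RGA with finitely many further rules or axiom schemes, in the
same language. For each of them, choose a detector that is true of
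$(j,\ell)$ whenever $j$ follows by that rule from entries of $\ell$. Let
$\Con_X$ be the consistency sentence of the resulting table. Then
parts~1--3 of Theorem~\ref{thm:main} hold for $\Con_X$, already in RGA.
If $X$ is consistent, then $X$ does not derive $\Con_X$.
\end{cor}

\begin{proof}
If $n$ codes a proof of $A$ in $X$, then $\Chk(n,\quo A)$ is true. So D1
holds as in Corollary~\ref{cor:rga}, and Theorem~\ref{thm:main} applies.
\end{proof}

IGA adds one rule, ground induction, and Ford's checker for IGA adds one
detector for it. IGA is consistent, by the earlier result quoted in
\cite{ford}. So IGA does not derive its consistency sentence for that
checker. Ford's claim extensions add to IGA an axiom saying that a number
is an ordinal notation, and add one detector for that axiom. The
corollary applies to each of them that is consistent.

Ford also proves three further systems consistent, and leaves their
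second theorem open: $\mathrm{RGA}+\Con$ and the adoption systems
$\mathrm{RGA}^+$ and $\mathrm{IGA}^+$. The first adds one axiom. The
other two add a rule that infers a universal sentence from a warrant of a
prescribed syntactic form. Instances of these rules are recognized
primitive recursively, by parsing. By Corollary~\ref{cor:rules}, none of
the three systems derives the consistency sentence of its own table,
whichever such detectors are chosen.

\subsection{G\"odel extensions}

Ford's abstract theorem allows a checker that is not primitive recursive,
and assumes transformers in its place. It is included here so that the
second theorem is covered in all its generality. Its hypotheses already
do the work of Section~\ref{sec:eval}, and what remains is the familiar
argument, essentially as in \cite{ford}.

\begin{defi}
Let $\vdash_X$ be an extension of RGA. Let $\chk(p,c)$ be a term, with no
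other free variables, that $X$ proves decided on naturals. Form $\Prv$,
$\Con$ and $G$ with $\chk$ in place of $\Chk$. A \emph{transformer from
$A_1,\dots,A_m$ to $B$} is a map $\tau$ on terms such that every context
of $X$ that derives $v_i\nat$ and $\chk(v_i,\quo{A_i})$ for each $i$ also
derives $\tau(\vec v)\nat$ and $\chk(\tau(\vec v),\quo B)$. The pair
$(\vdash_X,\chk)$ is a \emph{G\"odel extension} if it is consistent,
satisfies D1, and has transformers
\begin{itemize}
\item from $A$ to $B$, whenever $A\vdash_XB$ (NEC);
\item from $A$ to $\Prv(\quo A)$, for every $A$ (D3);
\item from $A,\neg A$ to $0=1$, for every $A$ (EXPL).
\end{itemize}
\end{defi}

Every G\"odel extension in Ford's sense is one in this sense. His first
two structural conditions make the checker a fixed term in two variables,
and his third is decidedness.

\begin{thm}
\label{thm:abstract}
A G\"odel extension derives neither $G$ nor $\Con$. It derives the
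judgments in parts~2 and~3 of Theorem~\ref{thm:main}, and for these
neither D1 nor consistency is needed.
\end{thm}

\begin{proof}
Besides the rules of RGA, decidedness and the equation $s=\quo G$, the
proof of parts~2 and~3 used two transformers. The first, from $G$ to
$0=1$, gave $\Con\vdash G$. The second went from $\Con$ to $G$, and NEC
now supplies it. For the first, note that $\neg G$ is the term $\Prv(s)$,
so replacement gives $\Prv(\quo G)\vdash_X\neg G$. Then D3 followed by
NEC is a transformer from $G$ to $\neg G$. Applying EXPL to its input and
its output gives a transformer from $G$ to $0=1$. The rest of the proof,
including part~4, is unchanged.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Grounded arithmetic.}
The second theorem for RGA, for IGA, for the claim extensions and for
G\"odel extensions is due to Ford~\cite{ford}. So are its internal forms
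and the idea of making the table a parameter of the checker. He gives two
witnesses for D3G. Table~\ref{tab:compare} refers to the explicit one,
which has the fewer dependencies. The other uses a proof search and the
internal completeness theorem of \cite{irga}. Ford's development is
machine-checked, so the comparison concerns the constructions required
and not the lengths of the texts. His paper also proves results that are
bypassed or left aside here. They include D2, D3 and EXPL for the
concrete checkers, L\"ob's theorem, the unrefutability of $G$, and the
failure of the textbook implications.

\paragraph{Free-variable arithmetic.}
Induction on primitive-recursive definitions, with an internal induction
at each recursion, goes back to Hilbert and Bernays~\cite{hb}, and
Lemma~\ref{lem:eval} is an induction of that kind. Guard's proof for
basic recursive arithmetic, formalized by Coquand~\cite{coquand}, works
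with explicit transformers and is the model for Ford's route. It builds
separate proofs for the values of the checker and of the diagonal term,
joins them by transitivity, and combines the result with the given proof
by two applications of modus ponens. It also instantiates fixed
derivations by successive single substitutions, using the fact that
substitution leaves numerals unchanged. Lemma~\ref{lem:step} uses the
same device. The underline for the numeral of a value appears in Guard's
notes, and $\inst A$ is a form of Feferman's dot
notation~\cite{feferman}.

\paragraph{Uniform derivability conditions.}
Buchholz~\cite{buchholz} derived formalized $\Sigma_1$-completeness from
the closure of provability under numerical instances of fixed
derivations; Rautenberg~\cite{rautenberg} gives a textbook account.
Kurahashi~\cite[Theorem~2.20]{kur20} showed that, for provability
predicates of extensions of Peano arithmetic, the case of one premise is
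enough. This is the closest antecedent of Section~\ref{sec:eval}, and
Lemma~\ref{lem:step} is a version of his uniform monotonicity rule with
an explicit transformer. Kurahashi also showed that
$\Sigma_1$-completeness alone does not make $\neg\Prv(\quo{0=1})$
unprovable. His later derivation of that unprovability from uniform
conditions~\cite{kur25} adds closure under conjunction, a principle that
combines two proofs. In Lemma~\ref{lem:eval} the given theorem is present
throughout the computation, as the conjunct $C$, so no such principle is
needed.

\section{Conclusion}
\label{sec:concl}

The second theorem for grounded arithmetic rests on one internal property
of the checker: an accepted proof can be extended by a numerical instance
of a fixed entailment. Iterating that property evaluates any
primitive-recursive term inside the conclusion of the proof. When the
conclusion is an instance of the G\"odel sentence and the term is the
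checker's verdict on that same proof, the result is a proof of $0=1$. The
original proof is never moved or inspected again, so the argument is the
same whatever rules have been added to RGA.

\begin{thebibliography}{99}

\bibitem{buchholz}
W.~Buchholz.
\newblock \emph{Mathematische Logik II}.
\newblock Lecture notes, Munich, 1993. Cited through \cite{kur20}.

\bibitem{coquand}
T.~Coquand.
\newblock Auto formalisation of G\"odel's second incompleteness theorem
in binary recursive arithmetic.
\newblock arXiv:2606.01898, 2026.

\bibitem{feferman}
S.~Feferman.
\newblock Arithmetization of metamathematics in a general setting.
\newblock \emph{Fundamenta Mathematicae}, 49:35--92, 1960.

\bibitem{rga}
B.~Ford.
\newblock Computable quantification in Reflective Grounded Arithmetic.
\newblock arXiv:2607.25533, 2026.

\bibitem{irga}
B.~Ford.
\newblock Internalized truth in Reflective Grounded Arithmetic.
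\newblock arXiv:2608.16140, 2026.

\bibitem{ford}
B.~Ford.
\newblock G\"odel's incompleteness theorems in grounded arithmetic.
\newblock arXiv preprint, November 2026.

\bibitem{goodstein}
R.~L. Goodstein.
\newblock \emph{Recursive Number Theory}.
\newblock North-Holland, 1957.

\bibitem{hb}
D.~Hilbert and P.~Bernays.
\newblock \emph{Grundlagen der Mathematik}, volumes I and II.
\newblock Springer, 1934 and 1939.

\bibitem{kur20}
T.~Kurahashi.
\newblock A note on derivability conditions.
\newblock \emph{Journal of Symbolic Logic}, 85:1224--1253, 2020.
arXiv:1902.00895.

\bibitem{kur25}
T.~Kurahashi.
\newblock Refinements of provability and consistency principles for the
second incompleteness theorem.
\newblock arXiv:2507.00955, 2025.

\bibitem{rautenberg}
W.~Rautenberg.
\newblock \emph{A Concise Introduction to Mathematical Logic}.
\newblock Springer, third edition, 2010.

\end{thebibliography}

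\end{document}
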